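# IDENTIFYING THE ERROR DISTRIBUTION FROM THE LIMIT LAWS OF A JUMP-POINT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares estimator of a jump point in a regression curve has an integer-valued limit law, which depends on the distribution of the errors. This paper asks whether it determines that distribution. Errors are taken to be independent and identically distributed, with zero mean. We show that a continuous error distribution is determined by the limit laws for all jump sizes above any threshold, provided that those laws are not all degenerate. A single jump size is not enough in general, even to determine the variance. Among symmetric distributions it suffices to know, for every jump size, the limiting probability of locating the jump exactly. Consequences are drawn for resampling and for normal-theory calibration.

*Keywords:* Bootstrap; change point; characterisation; inverse problem; least squares; random walk

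2020 Mathematics Subject Classification: Primary 62E10; Secondary 60G50, 62G09

## 1. Introduction

When a jump in a regression curve is located by least squares, only a bounded number of observations, in probability, lie between the estimate and the truth. Their errors are therefore never averaged out. Gijbels *et al.* (2004) showed that the error of their estimator, counted in design points, converges in distribution to the position $M$ of the maximum of a two-sided random walk. They stressed that the law of $M$ involves the whole error distribution $F$, rather than a few moments, and designed their bootstrap accordingly. In the present paper we ask how much of $F$ the law of $M$ actually retains. Could a wrong error distribution give the right limit laws?

Write $M_\delta$ for the limit when the jump has size $2\delta$. For one value of $\delta$ the answer is yes. We shall construct a family of error distributions, with different variances, that share a nondegenerate law of $M_\delta$. For a half-line of values the answer is no. If $F$ is continuous with zero mean, the laws of $M_\delta$ for $\delta>\delta_0$ determine $F$, unless all of them are concentrated at zero. No moment beyond the first is needed, and $\delta_0$ may be so large that the estimator is almost always exactly right.

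For symmetric errors a single function suffices, namely $P(M_\delta=0)$ for $\delta>0$. It follows that, for two distinct symmetric distributions with the same finite variance, the graphs of this function must cross.

The closest earlier work is that of Kwaśnicki (2020), who proved a conjecture of Chaumont and Doney (2020): a random walk that can take positive steps is determined by the restrictions of its marginal distributions to the positive half-line. Those data specify both the times and the heights of the records of one walk. The variable $M_\delta$ reveals no height, and reveals a time only for the winner of a competition between two different walks. Our main step is to undo that competition, after which Kwaśnicki's theorem can be applied. A related inverse problem, for the return probabilities of lattice walks, was studied by Larsen (2025).

The limit law goes back to Hinkley (1970), and its computation for Gaussian errors was addressed by Fotopoulos *et al.* (2010). Bootstrap methods for change points were developed by Dümbgen (1991), Seijo and Sen (2011) and Cho and Kirch (2022), among others. That literature passes from $F$ to $M$. We know of no treatment of the converse.

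Section 2 gives a Poisson description of the limit law, and Section 3 explains how it is inverted. Examples are discussed in Section 4. The theorems are stated in Section 5 and proved in Appendix A.

## 2. The limit law

### 2.1. Model

Data are generated by $Y_i=g(X_i)+\varepsilon_i$, where $g$ is smooth except for a jump at $x_0$. We take the jump to be downward, with $g(x_0-)-g(x_0+)=2\delta>0$. For an upward jump the errors should be replaced by their negatives.

Let $\varepsilon_i$, $i\in\mathbb Z$, be independent copies of a variable $\varepsilon$ having distribution $F$ and zero mean. Define $S_0=0$ and $S_m-S_{m-1}=\varepsilon_m$ for $m\in\mathbb Z$. The criterion in Section 2.3 of Gijbels *et al.* (2004) equals $4\delta(S_m-\delta|m|)$, so that
$$
M_\delta=\operatorname*{arg\,max}_{m\in\mathbb Z}\,(S_m-\delta|m|). \tag{1}
$$
Resampling distributions may have atoms, and so we need a rule for ties. Put $V^\pm=\max_{n\ge0}(S_{\pm n}-\delta n)$, and let $\tau^\pm$ be the least $n$ attaining the maximum. We take $M_\delta=\tau^+$ if $V^+\ge V^-$, and $M_\delta=-\tau^-$ otherwise. Write
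$$
p_m(\delta)=P(M_\delta=m),\qquad r_m(\delta)=p_m(\delta)/p_0(\delta).
$$
The error distribution will be added as a second argument when necessary.

### 2.2. Properties of $M_\delta$

For integers $j\ne0$ and for $u>0$, define
$$
a_j(u)=\frac{P(S_j>|j|u)}{|j|},\qquad \Lambda(u)=\sum_{j\neq0}a_j(u)=\sum_{n\ge1}\frac{P(|S_n|>nu)}{n}. \tag{2}
$$
The series converges (Spitzer (1956)). Let $\nu$ be the measure on pairs $(j,u)$ given by $\nu(\{j\}\times(u,\infty))=a_j(u)$, and let $\mathcal E_\delta$ be the set of pairs with $u>\delta$. For a finite list $\mathbf z$ of points $(j_l,u_l)\in\mathcal E_\delta$, put
$$
L_\delta(\mathbf z)=\begin{cases}\sum_{l:\,j_l>0}j_l&\text{if }\sum_l j_l(u_l-\delta)\ge0,\\[2pt] \sum_{l:\,j_l<0}j_l&\text{otherwise.}\end{cases}
$$
Then $M_\delta$ is distributed as $L_\delta$ evaluated at a Poisson process on $\mathcal E_\delta$ with intensity $\nu$. This is a restatement of the Spitzer–Baxter identity; see Section A.1. For continuous $F$, the points may be pictured as the signed lengths and the slopes of faces of the concave majorants of the two walks (Abramson and Pitman (2011)).

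Only the empty list gives $L_\delta=0$. Conditioning on the number of points, we obtain
$$
p_0(\delta)=e^{-\Lambda(\delta)}, \tag{3}
$$
$$
r_m(\delta)=a_m(\delta)+\sum_{k\ge2}\frac1{k!}\,\nu^{\otimes k}\{\mathbf z\in\mathcal E_\delta^k:L_\delta(\mathbf z)=m\},\qquad m\ne0. \tag{4}
$$
Since $M_\delta=m\neq0$ entails $S_m>\delta|m|$, we also have
$$
p_0(\delta)\,a_m(\delta)\le p_m(\delta)\le |m|\,a_m(\delta),\qquad m\ne0. \tag{5}
$$

## 3. Identification

### 3.1. Large jumps

We regard (4) as a system of equations for the functions $a_j$, ignoring the fact that they all come from one distribution. The system is solved in two steps.

**Step 1.** On a half-line where $p_0\ge\frac67$, the series in (4) is a contraction in a suitable norm. The reason is that $L_\delta$ changes value at most once when a single slope $u_l$ is varied. The laws of $M_\delta$ therefore determine every $a_j$ on that half-line.

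**Step 2.** These functions give the positive parts of the marginal distributions of a random walk with drift. Kwaśnicki's theorem then recovers all of $F$, including its centre.

### 3.2. The probability of exact location

By (2) and (3), knowing $p_0$ amounts to knowing a weighted sum of the tail functions of the variables $|S_n|/n$. The individual terms are no longer available, so a different argument is required. For symmetric errors we separate them by Möbius inversion of characteristic functions. Uniqueness finally rests on the inequality $\sum_{n\ge2}n^{-2}<1$.

### 3.3. Interval estimation

A first-order way of calibrating an interval for $x_0$ is to simulate (1), drawing the errors independently from an estimate $\hat F_n$. Theorem 6 shows that, for continuous $F$ and under a variance bound, one sequence $\hat F_n$ gives the correct limit laws for all jump sizes if and only if it is consistent for $F$. In this sense consistent estimation of the entire error distribution, as in the residual bootstrap, is necessary as well as sufficient.

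## 4. Examples

### 4.1. Moment matching and normal theory

Heyde (1963) gave absolutely continuous distributions that differ from a lognormal distribution but have all its moments. After centring, Theorem 1 shows that each produces a different law of $M_\delta$ from the lognormal for some arbitrarily large $\delta$. Thus even the full moment sequence does not determine the limit laws.

Next, suppose that non-normal errors are treated as if they had a fixed normal distribution. By Theorem 4, the resulting law of $M_\delta$ is wrong for all but countably many $\delta$. If the errors are symmetric and the variance is correctly specified, Theorem 5 shows that the probability of exact location is overstated for some jump sizes and understated for others.

### 4.2. The role of symmetry

Without symmetry, $p_0$ need not determine $F$, even up to reflection. Let $f_0$ be Student's density with four degrees of freedom, and let $\phi_0$ be its characteristic function. Take nonzero, real, odd, infinitely differentiable functions $\chi_1$ and $\chi_2$, with disjoint compact supports not containing $0$. Each $i\chi_l$ is the Fourier transform of a real, odd, rapidly decreasing function $f_l$, all of whose moments vanish. For small $\eta>0$, the functions $f_0+\eta(f_1\pm f_2)$ are therefore densities with zero mean. They are neither equal nor reflections of one another.

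At each point, their characteristic functions $\phi_0+i\eta(\chi_1\pm\chi_2)$ are either equal or conjugate. (This device is familiar from phase retrieval.) The real parts of the $n$th powers agree, and hence so do the laws of $|S_n|$. By (3), the two densities give the same function $p_0$.

## 5. Summary of theoretical results

The first condition below is assumed throughout. The other two are used only where stated.

**Condition 1.** The distributions $F$ and $G$ have finite first moments and zero means.

**Condition 2.** The distribution $F$ is continuous, and $\delta_0>0$ satisfies $P(|\varepsilon|>\delta_0)>0$.

We begin with the main result.

**Theorem 1.** *Assume Condition 2. If $p_m(\delta,G)=p_m(\delta,F)$ for all $m\in\mathbb Z$ and all $\delta>\delta_0$, then $G=F$.*

The restriction on $\delta_0$ is necessary, since $M_\delta=0$ whenever the errors are confined to $[-\delta,\delta]$. The next theorem is a quantitative form of Step 1.

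**Theorem 2.** *Let $\delta_1>0$ be such that $p_0(\delta_1,F)\ge\frac67$ and $p_0(\delta_1,G)\ge\frac67$. Put*
$$
D=\sum_{j\ne0}\sup_{u\ge\delta_1}|a_j(u,F)-a_j(u,G)|,\qquad R=\sum_{m\ne0}\sup_{\delta\ge\delta_1}|r_m(\delta,F)-r_m(\delta,G)|.
$$
*Then $\frac12D\le R\le\frac32D$.*

We turn to smaller sets of jump sizes.

**Theorem 3.** *For each $\delta>0$ there is a family of absolutely continuous distributions $F_\eta$, indexed by an open interval, with zero means, pairwise different variances and moment generating functions finite near $0$, for which the law of $M_\delta$ does not depend on $\eta$. The support of this law is $\{0,1,2,\dots\}$.*

**Theorem 4.** *Suppose that the moment generating function of $F$ is finite everywhere, and that $G\ne F$. Then there are at most countably many $\delta>0$ for which $F$ and $G$ give the same nondegenerate law of $M_\delta$.*

We do not know whether two jump sizes suffice in general, or whether Theorem 4 holds without its moment assumption.

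**Theorem 5.** (i) *If $\sigma^2\le\infty$ is the variance of $F$, then*
$$
\int_0^\infty\delta\,\log\{1/p_0(\delta,F)\}\,d\delta=\frac{\pi^2\sigma^2}{12}.
$$
(ii) *If $F$ and $G$ are symmetric and $p_0(\delta,F)=p_0(\delta,G)$ for all $\delta>0$, then $F=G$.*

(iii) *If $F$ and $G$ are distinct and symmetric, with the same finite variance, then $p_0(\delta,F)-p_0(\delta,G)$ takes both positive and negative values.*

For the result on resampling we impose a further condition.

**Condition 3.** The random distributions $\hat F_n$ have zero means. For some constant $C_0$, their variances are at most $C_0$ with probability tending to $1$.

**Theorem 6.** *Under Conditions 2 and 3, the following are equivalent:*

(a) *$p_m(\delta,\hat F_n)\to p_m(\delta,F)$ in probability, for all $m\in\mathbb Z$ and $\delta>\delta_0$;*

(b) *$\sup_x|\hat F_n(x)-F(x)|\to0$ in probability.*

## Appendix A. Technical arguments

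Below, $C$ and $c$ denote positive constants whose values may change from line to line.

### A.1. The Poisson representation

Let a random walk $U_n$, with $U_0=0$, drift to $-\infty$, and let its maximum $V$ be first attained at time $\tau$. Then $\sum n^{-1}P(U_n>0)<\infty$ and
$$
E(s^\tau e^{itV})=\exp\Big[\sum_{n\ge1}n^{-1}E\{(s^ne^{itU_n}-1)\mathbf 1(U_n>0)\}\Big],\qquad 0<s\le1.
$$
This is the Spitzer–Baxter identity for strict ladder variables, summed over their geometrically distributed number; see Feller (1971, Sections XII.7 and XVIII.3).

Apply it to the independent walks $S_{\pm n}-\delta n$. By the exponential formula for Poisson processes, the pairs $(\tau^+,V^+)$ and $(\tau^-,V^-)$ are jointly distributed as the sums of $(|j|,|j|(u-\delta))$ over the Poisson points with $j>0$ and with $j<0$, respectively. In this representation $V^+-V^-=\sum_l j_l(u_l-\delta)$, and so $M_\delta=L_\delta$.

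### A.2. Proofs of Theorems 1 and 2

We first prove Theorem 2. Let $d_j$ be the $j$th summand of $D$, and put $\lambda=\max\{\Lambda(\delta_1,F),\Lambda(\delta_1,G)\}$. Then $D\le2\lambda<\infty$, and $e^\lambda\le\frac76$ by (3). We use the decomposition
$$
\nu_F^{\otimes k}-\nu_G^{\otimes k}=\sum_{l=1}^k\nu_F^{\otimes(l-1)}\otimes(\nu_F-\nu_G)\otimes\nu_G^{\otimes(k-l)}. \tag{6}
$$

Fix $\delta\ge\delta_1$ and consider the $l$th term. Hold fixed the list $\mathbf y$ of the other $k-1$ points. Let $N_+\ge0$ and $N_-\le0$ be the sums of their positive and of their negative first coordinates. Denote the remaining point by $(j,u)$.

If $j>0$, then $L_\delta=N_++j$ for $u$ in an open or closed half-line $J\subseteq(\delta,\infty)$, and $L_\delta=N_-$ for $u\in(\delta,\infty)\setminus J$. If $j<0$, the same is true with $N_+$ and $N_-$ interchanged. The signed measure $\nu_F-\nu_G$ gives $\{j\}\times J$ a mass of at most $d_j$ in absolute value, as is seen by taking left limits when $J$ is closed. For $\{j\}\times((\delta,\infty)\setminus J)$ the bound is $2d_j$. Hence the integral of $\mathbf 1(L_\delta=m)$ over the remaining point is bounded in absolute value by
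$$
\begin{aligned}
B_m(\mathbf y)={}&\sum_{j>0}d_j\{\mathbf 1(m=N_++j)+2\cdot\mathbf 1(m=N_-)\}\\
&+\sum_{j<0}d_j\{\mathbf 1(m=N_-+j)+2\cdot\mathbf 1(m=N_+)\}.
\end{aligned}
$$
This expression does not involve $\delta$, and $\sum_mB_m(\mathbf y)\le3D$.

Now integrate over $\mathbf y$, enlarging its range from $\mathcal E_\delta^{k-1}$ to $\mathcal E_{\delta_1}^{k-1}$, which has mass at most $\lambda^{k-1}$. The resulting bound is uniform in $\delta\ge\delta_1$, so we may take the supremum over $\delta$ before summing over $m$. From (4) and (6),
$$
|R-D|\le\sum_{k\ge2}\frac{k\lambda^{k-1}}{k!}\,3D=3(e^\lambda-1)D\le\tfrac12D.
$$
This proves Theorem 2.

For Theorem 1 we use the following result of Kwaśnicki (2020). *If $U_n$ and $\tilde U_n$ are random walks on the line started at $0$, if $P(U_1>0)>0$, and if $\max(U_n,0)$ and $\max(\tilde U_n,0)$ have the same law for each $n\ge1$, then the walks have the same step distribution.*

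Since $F$ is continuous, so is each $a_j(\cdot,F)$. By dominated convergence, $\Lambda(\cdot,F)$ is continuous on $(0,\infty)$ and tends to $0$ at infinity. It is positive at $\delta_0$, so there is a $\delta_1>\delta_0$ with $0<\Lambda(\delta_1,F)\le\log\frac76$. By (3) and the hypothesis, $\Lambda(\delta_1,G)$ has the same value. Theorem 2 applies with $R=0$, and gives $D=0$.

Thus, for either choice of sign and every $n$, the law of $\max(S_{\pm n}-\delta_1n,0)$ is the same under $F$ as under $G$. Since $\Lambda(\delta_1,F)>0$, at least one of the two walks can take positive steps. Kwaśnicki's theorem, applied to that walk, gives $F=G$.

### A.3. Proof of Theorem 3

By scaling we may take $\delta=\frac78$. We shall construct driftless subordinators $Z^\eta$, with $EZ_1^\eta=\frac18$, for which $P(Z_t^\eta>t)$ depends on $\eta$ only when $t<1$.

**Part 1.** (*The unperturbed process.*) Define
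$$
k(x)=\frac1{2\sqrt\pi}\int_0^\infty s^2e^{-s\sqrt x-s^2/4}\,ds,\qquad \beta(x)=\frac{e^{-x}k(x)}{2x}.
$$
Then $k(x)\le k(0)=1$. Restricting the integral to $s\le(1+x)^{-1/2}$ gives
$$
\beta(x)\ge c\,e^{-x}(1+x)^{-5/2}. \tag{7}
$$
The function $y(4\pi x^3)^{-1/2}e^{-y^2/(4x)}$ has Laplace transform $e^{-y\sqrt z}$ in $x$. Multiplying by $ye^{-y}$ and integrating over $y>0$, we find that $k$ has Laplace transform $(1+\sqrt z)^{-2}$.

Write $z=\theta+1$ throughout, and put
$$
\psi(\theta)=\theta-\int_0^\infty(1-e^{-\theta x})\beta(x)\,dx,\qquad\text{so that}\quad\psi'(\theta)=1-\tfrac12(1+\sqrt z)^{-2}.
$$
In particular $\psi'(0)=\frac78$ and $q_*=\psi(-1)<0$. The function $\psi$ extends analytically to the plane cut along $z\le0$, where $|\psi'-1|\le\frac12(1+|z|)^{-1}$. Integration along rays from $z=0$ yields
$$
|\psi(\theta)-q_*-z|\le\tfrac12\log(1+|z|)\le\tfrac12|z|. \tag{8}
$$

**Part 2.** (*A change of variable.*) Let $b_0$ be an infinitely differentiable probability density with compact support in $(0,1)$. Put $b=\partial_t(\partial_t-q_*)^3b_0$. Its Laplace transform is $\hat b(q)=q(q-q_*)^3\hat b_0(q)$. Define $\gamma(\theta)=\hat b\{\psi(\theta)\}$, and note that $\gamma(0)=0$ and $\gamma'(0)=\frac78|q_*|^3>0$.

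Integration by parts gives $|\hat b_0(q)|\le C_N(1+|q|)^{-N}\max(1,e^{-\operatorname{Re}q})$ for every $N$. When $q=\psi(\theta)$ and $\operatorname{Re}z\ge-2$, (8) shows that $e^{-\operatorname{Re}q}\le C(1+|z|)^{1/2}$ and $\frac12|z|\le|q-q_*|\le\frac32|z|$. In this part of the cut plane, therefore,
$$
|\gamma(\theta)|\le C|z|^3(1+|z|)^{-7}. \tag{9}
$$

Let $\Omega=\{\theta:z\neq0,\ |\arg z|\le3\pi/4,\ \operatorname{Re}z\ge-1\}$ and $\rho=\frac12\min(|z|,1)$. For $\theta\in\Omega$ and real $\eta$ with $|\eta|\le1$, consider the equation
$$
w=\theta\,[\exp\{-\eta\gamma(\theta+w)\}-1],\qquad|w|\le\rho. \tag{10}
$$
The point $\theta+w$ stays in the region where (9) holds. The right-hand side of (10) is thus analytic in $w$ and bounded by $C|\eta||z|^3(1+|z|)^{-6}$. For small $|\eta|$, this bound is less than $\rho$ for every $\theta\in\Omega$.

By Rouché's theorem, (10) has exactly one root $w(\theta)$, and the root is simple. It is analytic in $\theta$ by the implicit function theorem, and $w(\bar\theta)=\overline{w(\theta)}$ by uniqueness. Put $H(\theta)=\psi\{\theta+w(\theta)\}-\psi(\theta)$. Since $|\psi'|\le\frac32$,
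$$
|H(\theta)|\le C|\eta||z|^3(1+|z|)^{-6},\qquad\theta\in\Omega. \tag{11}
$$
Expanding (10) at $\theta=0$, where $w=0$, we also obtain
$$
H(\theta)=-\tfrac78\eta\gamma'(0)\theta^2+O(\theta^3). \tag{12}
$$

**Part 3.** (*The perturbed process.*) Define $h(x)=(2\pi i)^{-1}\int e^{\theta x}H(\theta)\,d\theta$, the integral being taken up the imaginary axis. This function is real and continuous. For $x\le0$ we close the contour to the right, and (11) gives $h(x)=0$.

For $x>0$, (11) allows the contour to be moved to the boundary of $\Omega$. This consists of the segments $z=re^{\pm3\pi i/4}$, $0\le r\le\sqrt2$, and two half-lines on which $\operatorname{Re}\theta=-2$. Hence
$$
|h(x)|\le C|\eta|e^{-x}\Big(\int_0^{\sqrt2}r^3e^{-rx/\sqrt2}\,dr+e^{-x}\Big)\le C|\eta|e^{-x}(1+x)^{-4}.
$$
By (7), $|h|\le\frac12\beta$ for all $\eta$ in an open interval about $0$. Fourier inversion and analytic continuation give $H(\theta)=\int_0^\infty e^{-\theta x}h(x)\,dx$ for $\operatorname{Re}\theta>-1$. Since $H(0)=0$,
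$$
\psi_\eta(\theta):=\psi(\theta)+H(\theta)=\theta-\int_0^\infty(1-e^{-\theta x})\{\beta(x)+h(x)\}\,dx.
$$

Let $Z^\eta$ be the driftless subordinator with Lévy density $\beta+h$. Then $\psi_\eta$ is the cumulant generating function of $1-Z^\eta_1$, and is finite near $0$. The Lévy density has infinite integral, so $Z_t^\eta$ is absolutely continuous for $t>0$ (Sato (1999, Theorem 27.7)). By (12), $Z_1^\eta$ has mean $\frac18$ and variance $\psi''(0)-\frac74\eta\gamma'(0)$. These variances are pairwise different.

**Part 4.** (*Equality of the limit laws.*) The function $\psi_\eta$ is an increasing bijection of $(0,\infty)$; let $\Phi_\eta$ be its inverse. For $\theta>0$, put $v=\theta+w(\theta)$ and $q=\psi_\eta(\theta)=\psi(v)$. By (10), $v=\theta e^{-\eta\hat b(q)}>0$. That is,
$$
\Phi_\eta(q)=\Phi_0(q)\,e^{\eta\hat b(q)},\qquad q>0. \tag{13}
$$

The Lévy process $t-Z_t^\eta$ has no positive jumps. Its first passage time $T_x$ above $x>0$ satisfies $Ee^{-qT_x}=e^{-x\Phi_\eta(q)}$, as well as Kendall's identity $tP(T_x\in dt)\,dx=xP(t-Z_t^\eta\in dx)\,dt$; see Bertoin (1996, Section VII.1). It follows that
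$$
\int_0^\infty e^{-qt}P(Z_t^\eta<t)\,dt=\int_0^\infty x^{-1}E(T_xe^{-qT_x})\,dx=\frac{\Phi_\eta'(q)}{\Phi_\eta(q)}.
$$
Substituting (13) and inverting the Laplace transform, we obtain
$$
P(Z_t^\eta<t)=P(Z_t^0<t)-\eta\,t\,b(t).
$$
This holds for every $t>0$, because both sides are continuous. The last term vanishes for $t\ge1$.

Let $F_\eta$ be the law of $Z_1^\eta-\frac18$. For $j\ge1$, the number $a_j(\frac78)=j^{-1}P(Z_j^\eta>j)$ is positive and does not depend on $\eta$. For $j\le-1$ we have $S_j\le|j|/8$, and so $a_j(\frac78)=0$. By Section A.1, $M_{7/8}$ is distributed as $\sum_{j\ge1}jN_j$, where the $N_j$ are independent Poisson variables with means $a_j(\frac78)$. Theorem 3 follows.

### A.4. Proof of Theorem 4

The argument is close in spirit to that of Chaumont and Doney (2020) for distributions with exponential moments. Suppose that the laws agree, and are nondegenerate, on an uncountable set $\mathcal A$. We may assume that $a_1(\delta,F)>0$ on $\mathcal A$, after passing to an uncountable subset. The alternative case, $a_{-1}(\delta,F)>0$, is treated in the same way using negative $m$. By (5), also $a_1(\delta,G)>0$ on $\mathcal A$. Thus $\mathcal A$ lies below the right endpoints $x_F$ and $x_G$ of both supports.

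Put $\kappa(\theta)=\log Ee^{\theta\varepsilon}$ and $I(\delta)=\sup_{\theta\ge0}\{\theta\delta-\kappa(\theta)\}$. For $\delta$ strictly between $0$ and the right endpoint, Cramér's theorem gives $m^{-1}\log P(S_m>m\delta)\to-I(\delta)$, whether or not exponential moments exist (Dembo and Zeitouni (1998, Theorem 2.2.3)). By (5), $I_F=I_G$ on $\mathcal A$.

The function $I_F$ is analytic and strictly convex on $(0,x_F)$. Let $\theta_G=\sup\{\theta\ge0:\kappa_G(\theta)<\infty\}$ and $\delta_G=\kappa_G'(\theta_G-)$, with $\delta_G=0$ if $\theta_G=0$. Then $I_G$ is analytic on $(0,\delta_G)$. If $\theta_G=\infty$, then $\delta_G=x_G$. If $\theta_G<\infty$, then $I_G$ is affine on $[\delta_G,\infty)$, and this set contains at most two points of $\mathcal A$.

In either case, uncountably many points of $\mathcal A$ lie in $(0,\min(\delta_G,x_F))$. By analyticity, $I_F=I_G$ throughout that interval. There $\kappa\{I'(\delta)\}=\delta I'(\delta)-I(\delta)$ for both distributions. Hence $\kappa_F$ and $\kappa_G$ are finite and equal on an open interval, which forces $F=G$.

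### A.5. Proof of Theorem 5

For (i), integrate (2) term by term, using (3) and $\int_0^\infty\delta P(|S_n|>n\delta)\,d\delta=\sigma^2/(2n)$.

For (ii), we first study $A(t)=\sum_{n\ge1}\{1-\cos(t/n)\}$, $t\ge0$. We claim that
$$
A(t)\le t^2\quad(t\geq 0),\qquad|A(t)-\tfrac12\pi t|\le C\sqrt t\quad(t\ge1). \tag{14}
$$
The first bound is immediate. For the second, compare the sum with $\int_0^\infty\{1-\cos(t/x)\}\,dx=\frac12\pi t$, splitting both at $N=\lceil\sqrt t\,\rceil$. The initial parts lie in $[0,2N]$. The remaining parts differ by at most the total variation of the integrand on $[N,\infty)$, which does not exceed $t/N$.

Let $\mu$ be the Möbius function, and put $A_K(t)=\sum_{k\le K}\mu(k)A(t/k)$. By absolute convergence and Möbius inversion, $A_K(t)\to1-\cos t$ as $K\to\infty$. Recall that $|\sum_{k\le x}\mu(k)/k|\le1$ for all $x$ (Apostol (1976, Theorem 3.13)). With (14), this gives
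$$
|A_K(t)|\le\tfrac12\pi t+C\sum_{k\le t}(t/k)^{1/2}+\sum_{k>t}(t/k)^2\le Ct, \tag{15}
$$
uniformly in $K$.

Let $\phi$ be the characteristic function, necessarily real, of either $F$ or $G$. For $t>0$,
$$
1-\phi(t)\le\sum_{n\ge1}\{1-\phi(t/n)\}=EA(t|\varepsilon|)\le Ct. \tag{16}
$$
The function $\Lambda$ determines
$$
\int(1-\cos tu)\,d\nu(j,u)=\sum_{n\ge1}n^{-1}\{1-\phi(t/n)^n\},
$$
which is finite by (16). Put $\Delta=\phi_F-\phi_G$, and subtract the two versions of this series. We obtain
$$
\sum_{n\ge1}w_n(t)\Delta(t/n)=0,\qquad w_n(t)=\frac1n\sum_{l=0}^{n-1}\phi_F(t/n)^l\phi_G(t/n)^{n-1-l}. \tag{17}
$$
Here $w_1=1$ and $|w_n|\le1$. Each summand of $w_n$ is a product of $n-1$ numbers in $[-1,1]$, each within $Ct/n$ of $1$. Hence $|1-w_n(t)|\le Ct$.

Define $Q(t)=\sum_n\Delta(t/n)=E_GA(t|\varepsilon|)-E_FA(t|\varepsilon|)$. By (16) and (17),
$$
|Q(t)|=\Big|\sum_n\{1-w_n(t)\}\Delta(t/n)\Big|\le Ct^2.
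$$
By (15) and dominated convergence, $\Delta(t)=\lim_K\sum_{k\le K}\mu(k)Q(t/k)$. Therefore $\Gamma=\sup_{t>0}|\Delta(t)|/t^2$ is finite, even if the variances are not. (This distance is the Fourier metric of Gabetta *et al.* (1995).) Returning to (17), we find that $|\Delta(t)|\le\sum_{n\ge2}|\Delta(t/n)|$, whence
$$
\Gamma\le(\pi^2/6-1)\,\Gamma.
$$
Thus $\Gamma=0$, proving (ii).

For (iii), suppose that the difference does not take both signs. By (i) it vanishes almost everywhere. By right-continuity of $\Lambda$ it vanishes everywhere, contradicting (ii).

### A.6. Proof of Theorem 6

We need two preliminary facts.

First, if $\Lambda(\cdot,G)$ is continuous on $(\delta_0,\infty)$, then under $G$ the maximiser in (1) is almost surely unique for each $\delta>\delta_0$. Indeed, $\nu_G$ has no atom in $\mathcal E_{\delta_0}$. Hence $P(S_j=\delta|j|)=0$ for $j\ne0$, which excludes ties between two nonnegative or two nonpositive indices. By Section A.1, $V^+$ has no atom in $(0,\infty)$. Since it is independent of $V^-$, the event $V^+=V^->0$ is also null.

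Secondly, when the variance is at most $C_0$, the Hájek–Rényi inequality gives
$$
P(S_m\ge\delta|m|\text{ for some }|m|\ge K)\le\frac{4C_0}{\delta^2K}. \tag{18}
$$
Suppose that distributions $F_n$, with zero means and variances at most $C_0$, converge weakly to $G$. Then $G$ has the same two properties. By (18) and the continuous mapping theorem,
$$
p_m(\delta_n,F_n)\to p_m(\delta,G)\quad\text{whenever }\delta_n\to\delta>0, \tag{19}
$$
provided that the maximiser at $(\delta,G)$ is almost surely unique. When $m=0$ it suffices that $\Lambda(\cdot,G)$ be continuous at $\delta$, because $\{M_\delta=0\}=\{S_j\le\delta|j|\text{ for all }j\}$.

On passing to almost surely convergent subsequences, these facts show that (b) implies (a).

Conversely, assume (a). Any subsequence has a further subsequence along which, almost surely, the variances are eventually at most $C_0$ and the convergence in (a) holds for all $m$ and all rational $\delta>\delta_0$. Fix such a realisation. The distributions $\hat F_n$ are then tight; let $G$ be any weak limit point.

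Each $p_0(\cdot,\hat F_n)$ is monotone and $p_0(\cdot,F)$ is continuous, so the convergence of $p_0$ extends to all $\delta>\delta_0$. By (19), $p_0(\cdot,G)=p_0(\cdot,F)$ on $(\delta_0,\infty)$ outside a countable set. By monotonicity they agree on the whole half-line, and so $\Lambda(\cdot,G)$ is continuous there.

It follows that (19) applies for every $m$, giving $p_m(\delta,G)=p_m(\delta,F)$ for rational $\delta>\delta_0$. Both sides are continuous in $\delta$, again by (19). Theorem 1 now gives $G=F$. Thus $\hat F_n$ converges weakly to $F$ along the chosen subsequence, and the convergence is uniform because $F$ is continuous. This proves (b).
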